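# Exclusion regions of prescribed shape: lower bounds for boxes and ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** The second order test of Schichl, Markót and Neumaier builds an exclusion region around a zero or a local minimizer from an arbitrary hypernorm. We determine how much smaller these regions can become when the type of the hypernorm is prescribed.

Consider quadratic systems in $n$ variables, regions centered at a regular zero, and the usual constant second order slopes. For boxes obtained from componentwise absolute values, the worst case loss in radius has order $n^{3/2}$, even with optimal linear coordinates, preconditioner and weights. For componentwise polytopes with any number of facets it has order $n$. For ellipsoids it is exactly $\sqrt n$. All three lower bounds arise at nondegenerate local minimizers of cubic polynomials. For general smooth functions and variable slopes, the loss for ellipsoids is exactly $n$.

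**Keywords** global optimization · exclusion region · hypernorm · cluster effect · Riccati equation · random tensor

**Mathematics Subject Classification** 65H20 · 65G30 · 52A23

## 1 Introduction

A branch and bound method tends to accumulate many small boxes near a minimizer, see Du and Kearfott (1994). Exclusion regions counter this cluster effect by removing a whole neighborhood at once, so their usefulness depends on their size. Schichl and Neumaier (2004) obtained exclusion boxes from componentwise bounds on second order slopes. Schichl et al (2014) extended the construction to optimization problems and to arbitrary hypernorms, and gave an example in which the box reaches a neighboring critical point. This leaves open how much the choice of the hypernorm can gain in general.

We answer this question for quadratic systems, which include the gradients of cubic objective functions. There are cubics for which the Euclidean norm certifies the unit ball, while every componentwise box, in any linear coordinates, has inradius $O(n^{-3/2})$. The exponent is best possible. Once ellipsoids are used, other hypernorms can gain a further factor $\sqrt n$, and no more.

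The closest earlier results concern linear maps. Ando and Shih (1998) and Blondel et al (2005) used the theorem of John (1948) to show that ellipsoidal norms approximate the joint spectral radius within $\sqrt n$. For a bilinear map, that argument loses $\sqrt n$ in each variable and gives only $n$. We recover $\sqrt n$ by solving a Riccati equation. Invariant convex sets of bilinear maps were used by Rote (2019) to bound growth rates, and Rosenfeld (2022) showed that comparing such a rate with 1 is undecidable.

Section 2 states the main result, and Section 3 reduces the test to an invariance condition. Ellipsoids are treated in Section 4, boxes and polytopes in Sections 5 and 6. Section 7 deals with variable slopes, and Section 8 contains examples.

Inequalities and absolute values of vectors are componentwise, $\mathbf 1$ is the all-one vector, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $U$ for the Euclidean unit ball. A **body** is a compact convex set $K=-K$ with nonempty interior. For $\mathcal H\in\mathbb R^{r\times r\times r}$ we put $\mathcal H(s,t)_i=\sum_{j,k}\mathcal H_{ijk}s_jt_k$.

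Following Fischer (1974), a **hypernorm** is a nonnegative map $\nu:\mathbb R^n\to\mathbb R^r$ that vanishes only at 0 and satisfies $\nu(\lambda x)=|\lambda|\nu(x)$ and $\nu(x+y)\le\nu(x)+\nu(y)$.

Except in Section 7, $G:\mathbb R^n\to\mathbb R^n$ is a polynomial map of degree at most two with $G(0)=0$ and $G'(0)$ regular. Thus
$$G(x)=G'(0)\bigl(x-B(x,x)\bigr)\tag{1}$$
with a unique symmetric bilinear map $B$. For $a\in\mathbb R^n$, the symmetric matrix $B_a$ is defined by $x^TB_ay=a^TB(x,y)$. We assume exact arithmetic and center all regions at the zero.

## 2 The loss caused by the shape

A constant second order slope of $G$ is a bilinear map $S$, not necessarily symmetric, with $G(x)=G'(0)x+S(x,x)$.

**Definition 1** Let $\nu$ be a hypernorm and $v>0$. The body $K=\{x\mid\nu(x)\le v\}$ is **certified** by $\nu$ if there are a slope $S$, a matrix $C$, and nonnegative $H_0$ and $\mathcal H$ such that, for all $x,y$,
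$$\nu\bigl((I-CG'(0))x\bigr)\le H_0\nu(x),\qquad \nu\bigl(CS(x,y)\bigr)\le\mathcal H(\nu(x),\nu(y)),\tag{2}$$
and
$$H_0v<v,\qquad H_0v+\mathcal H(v,v)\le v.\tag{3}$$

These are the estimates used in Schichl et al (2014, Theorem 3) at an exact zero, with the radius absorbed into $v$. Their results for optimization problems apply that theorem to $\nabla f$ or to a Karush–John system. The latter is quadratic if the objective and the constraints are. We do not consider their additional step for active bounds, and hence do not require monotone hypernorms.

We compare three families of certified regions:

- **ellipsoids**, certified by $\nu(x)=\|Ax\|$ with $A$ regular;
- **polytopes**, certified by $\nu(x)=|Ax|$ with $A\in\mathbb R^{r\times n}$ of rank $n$ and $r$ arbitrary;
- **boxes**, the special case $r=n$.

Thus a box may be any parallelepiped, and $A=I$ gives the ordinary interval test.

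The **loss** $\Lambda(n)$ of a family is the infimum of all $t$ with the following property: for every $G$ and every region $K$ certified by any hypernorm, the family contains a certified region $K'$ with $K\subseteq tK'$.

**Theorem 1** *For quadratic systems and constant slopes, there is an absolute constant $c>0$ such that, for all $n\ge1$,*
$$\Lambda_{\rm ell}(n)=\sqrt n,\qquad cn\le\Lambda_{\rm pol}(n)\le2n,\qquad cn^{3/2}\le\Lambda_{\rm box}(n)\le2n^{3/2}.$$
*The lower bounds remain valid if $G$ is restricted to gradients of cubic polynomials $f$ with $\nabla^2f(0)=I$.*

## 3 Prerequisites

We first eliminate the preconditioner and the choice of slope.

**Proposition 1** *The body $K=\{x\mid \nu(x)\le v\}$ is certified by $\nu$ iff there is a tensor $\mathcal K\ge0$ with*
$$\nu(B(x,y))\le\mathcal K(\nu(x),\nu(y))\quad\text{for all }x,y,\qquad \mathcal K(v,v)\le v.\tag{4}$$
*A body $K$ is certified by some hypernorm iff it is **invariant**, i.e., $B(K,K)\subseteq K$. In this case the norm with unit ball $K$ certifies it, and 0 is the only zero of $G$ in its interior.*

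*Proof* Assume (2) and (3), and let $p=B(x,y)$. Since $G'(0)p=-\frac12(S(x,y)+S(y,x))$, we have
$$\nu(p)\le H_0\nu(p)+\tfrac12\bigl(\mathcal H(\nu(x),\nu(y))+\mathcal H(\nu(y),\nu(x))\bigr).$$
The inequality $H_0v<v$ gives $(I-H_0)^{-1}=\sum_kH_0^k\ge0$. Hence
$$\mathcal K(s,t):=\tfrac12(I-H_0)^{-1}\bigl(\mathcal H(s,t)+\mathcal H(t,s)\bigr)$$
satisfies (4). For the converse take $C=G'(0)^{-1}$, $S=-G'(0)B$, $H_0=0$ and $\mathcal H=\mathcal K$.

Clearly (4) implies invariance. If $K$ is invariant, its norm satisfies $\|B(x,y)\|_K\le\|x\|_K\|y\|_K$, which is (4) with $r=v=\mathcal K=1$. A zero satisfies $x=B(x,x)$, so $\|x\|_K\le\|x\|_K^2$. □

Condition (4) and the three families are preserved by linear changes of coordinates. We also need John's theorem on the smallest enclosing ellipsoid, in the following form.

**Theorem 2** *(John) For every body $X\subseteq\mathbb R^n$ there is a finitely supported random vector $\xi\in X$ such that $P_X:=\mathbb E\,\xi\xi^T$ is positive definite and $x^TP_X^{-1}x\le n$ for all $x\in X$.*

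If $X$ is a parallelepiped, a uniformly chosen vertex will do.

## 4 Exclusion ellipsoids

**Theorem 3** *For every certified region $K$ and every $\varepsilon>0$ there is a certified ellipsoid $E$ with $K\subseteq\sqrt{n(1+\varepsilon)}\,E$.*

*Proof* Take $\xi$ from Theorem 2 for $X=K$, and choose coordinates with $P_K=I$. For $R\succeq0$ put
$$\|x\|_R^2:=x^TRx,\qquad h(R):=\max_{x\in K}\|x\|_R^2,$$
and define the symmetric matrix $Q(R)$ by
$$x^TQ(R)x=\sum_j\|B(x,e_j)\|_R^2=\mathbb E\,\|B(x,\xi)\|_R^2.$$
The map $Q$ is linear and order preserving. Theorem 2 gives $h(I)\le n$, and invariance gives $h(Q(R))\le h(R)$.

Consider the iteration
$$R_0=0,\qquad R_{k+1}=(Q(R_k)+\varepsilon I)^{1/2}.$$
It is increasing, since the matrix square root is order preserving. For $x\in K$, the Cauchy–Schwarz inequality yields
$$(x^TR_{k+1}x)^2\le\|x\|^2\,x^TR_{k+1}^2x\le n\bigl(h(R_k)+\varepsilon n\bigr).$$
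By induction $h(R_k)\le n(1+\varepsilon)$. As $K$ has interior points, the sequence is bounded. Its limit $R$ is positive definite and satisfies
$$R^2=Q(R)+\varepsilon I,\qquad h(R)\le n(1+\varepsilon).\tag{5}$$

It remains to show that $E=\{x\mid\|x\|_R\le1\}$ is invariant. By (5),
$$\|B(x,y)\|_R\le\sum_j|y_j|\,\|B(x,e_j)\|_R\le\|y\|\,\|Rx\|.\tag{6}$$
Fix a unit vector $w$, and put $M=B_a$ with $a=R^{1/2}w$. Then (6) gives $|y^TMx|\le\|y\|\|Rx\|$, so $\|MR^{-1}\|\le1$. The matrix $R^{-1/2}MR^{-1/2}$ is similar to $MR^{-1}$, hence has spectral radius at most 1. Being symmetric, it has norm at most 1. Therefore
$$|w^TR^{1/2}B(x,y)|\le\|x\|_R\|y\|_R,$$
and maximizing over $w$ proves invariance. □

The constant cannot be reduced. For
$$f(x)=\sum_{i=1}^n\Bigl(\frac{x_i^2}2-\frac{x_i^3}3\Bigr)\tag{7}$$
and $G=\nabla f$ we have $B(x,y)_i=x_iy_i$, so $K=[-1,1]^n$ is certified. Every $e_i$ is a critical point, so a certified ellipsoid $E=\{x\mid x^TRx\le1\}$ has $R_{ii}\ge1$. The mean of $x^TRx$ over the vertices of $K$ is $\operatorname{tr}R\ge n$. Thus $K\subseteq tE$ forces $t\ge\sqrt n$, and $\Lambda_{\rm ell}(n)=\sqrt n$.

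## 5 Exclusion boxes and polytopes

The preceding construction requires knowledge of $K$. The next one needs only a target shape $X$, for instance a search box.

For $P\succeq0$ let $\Phi(P):=\mathbb E\,B(\xi,\eta)B(\xi,\eta)^T$, where $\xi,\eta$ are independent with second moment matrix $P$. If $B$ is written as an $n\times n^2$ matrix, then $\Phi(P)=B(P\otimes P)B^T$. So $\Phi$ is well defined and order preserving. For $\sigma>0$ we iterate
$$P_0=0,\qquad P_{k+1}=\tfrac14\sigma^2P_X+\Phi(P_k).\tag{8}$$
The fixed point equation is a discrete analogue of the quadratic Lyapunov equation of Benner and Goyal (2017). For linear maps, iterations of this kind appear in Ando and Shih (1998) and Parrilo and Jadbabaie (2008).

**Proposition 2** *Let $X$ be a body such that $\sigma X$ lies in some certified region. Then $\Phi(P_k)\preceq P_k$ for some $k\ge1$. From this $P_k$ one obtains, for any $\delta>0$, a certified ellipsoid, polytope and box containing, respectively,*
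$$\frac{\sigma}{2\sqrt n}X,\qquad\frac{\sigma}{2(1+\delta)^2n}X,\qquad\frac{\sigma}{2n^{3/2}}X.$$

*Proof* Let $K\supseteq\sigma X$ be invariant, and let $\mathcal C$ be the convex hull of $\{xx^T\mid x\in K\}$. Then $\mathcal C$ is compact, contains 0 and $\sigma^2P_X$, and satisfies $\Phi(\mathcal C)\subseteq\mathcal C$. Since
$$2P_{k+1}=\tfrac12\sigma^2P_X+\tfrac12\Phi(2P_k),$$
all $2P_k$ lie in $\mathcal C$. The sequence is increasing, so it has a limit $P$, and $P-\Phi(P)=\sigma^2P_X/4$ is positive definite. Hence $\Phi(P_k)\preceq P_k$ for large $k$.

Choose coordinates with $P_k=I$. From $P_k\succeq\sigma^2P_X/4$ and $a^T\Phi(I)a=\|B_a\|_F^2$ we get
$$\sigma X\subseteq2\sqrt n\,U,\qquad\|B_a\|_F\le\|a\|\quad\text{for all }a.\tag{9}$$
In particular $U$ is invariant, which gives the ellipsoid. The absolute values of the entries of $B_{e_i}$ sum to at most $n$. So (4) holds for $\nu(x)=|x|$ and $v=\mathbf 1/n$, and this box contains $U/n$.

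For the polytope, let $A$ have unit rows $a_j^T$ with $U\subseteq(1+\delta)\operatorname{conv}\{\pm a_j\}$. Fix $i$ and take a spectral decomposition $B_{a_i}=\sum_l\mu_lq_lq_l^T$. By (9), $\sum_l|\mu_l|\le\sqrt n$. Write $q_l=\sum_jc_{lj}a_j$ with $\sum_j|c_{lj}|\le1+\delta$, and set
$$\mathcal K_{ijk}:=\sum_l|\mu_lc_{lj}c_{lk}|.$$
Then (4) holds for $\nu(x)=|Ax|$ and $v=\rho\mathbf 1$, where $\rho^{-1}=(1+\delta)^2\sqrt n$. This polytope contains $\rho U$. □

Taking $X=K$ and $\sigma=1$ proves the remaining upper bounds of Theorem 1.

## 6 Lower bounds for boxes and polytopes

We need one objective function that defeats all coordinate systems simultaneously. We choose it at random and compare a volume estimate with the size of a net of matrices, a strategy due to Gluskin (1981). No attempt is made to optimize constants.

Let $\mathcal S$ be the space of symmetric trilinear forms on $\mathbb R^n$ with the Frobenius inner product. Its dimension is $N=\binom{n+2}3\ge n^3/6$. Let $\Gamma$ be a standard Gaussian vector in $\mathcal S$, and put
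$$T:=\frac{\Gamma}{16\sqrt n},\qquad f(x):=\tfrac12\|x\|^2-\tfrac13T(x,x,x).\tag{10}$$
For $G=\nabla f$ we have $a^TB(x,y)=T(a,x,y)$.

**Proposition 3** *With probability tending to 1 as $n\to\infty$,*
$$\|B_a\|\le\|a\|,\qquad\|B_a\|_F\ge\frac{\sqrt n}{80}\|a\|\qquad\text{for all }a.\tag{11}$$

*Proof* We use the standard fact that the unit sphere has a $\delta$-net with at most $(1+2/\delta)^n$ points. For unit vectors, $\Gamma(a,x,y)$ is Gaussian with variance at most 1. Its largest absolute value on triples from a $\frac14$-net exceeds $4\sqrt n$ with probability at most $2\cdot9^{3n}e^{-8n}\to0$. The supremum over all unit triples is at most four times that maximum. This gives the first inequality.

Now fix a unit vector $a$. By orthogonal invariance we may take $a=e_1$. The $m=n(n+1)/2$ entries $\Gamma_{1jk}$, $j\le k$, are independent. Their variances are at least $\frac16$, and at least $\frac13$ if $j=k$. Hence $\|\Gamma(a,\cdot,\cdot)\|_F^2$ is at least one third of a $\chi^2_m$ variable. Since $\Pr(\chi_m^2\le m/2)\le e^{-m/16}$, we have $\|B_a\|_F\ge\sqrt n/56$ with probability at least $1-e^{-m/16}$.

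With probability tending to 1, this holds at all of the at most $401^n$ points of a $\frac1{200}$-net. The first inequality gives $\|B_a-B_{a'}\|_F\le\sqrt n\|a-a'\|$, and $\frac1{56}-\frac1{200}>\frac1{80}$. □

**Theorem 4** *With probability tending to 1 as $n\to\infty$, the gradient of the cubic (10) has the following properties.*

*(i) The unit ball $U$ is certified.*

*(ii) If a certified polytope contains $\rho U$, then $\rho\le6400/n$.*

*(iii) Every certified box $Z[-1,1]^n$ satisfies*
$$s(Z):=|\det Z|^{1/n}\le7000\,n^{-3/2}.$$
*If it contains $\rho U$, then also $\rho\le7000\,n^{-3/2}$.*

*Proof* Assume (11). Its first inequality gives (i).

For a certified polytope, scale the rows $a_i^T$ of $A$ so that $v=\mathbf 1$. Then (4) reads
$$|T(a_i,x,y)|\le\sum_{j,k}\mathcal K_{ijk}|a_j^Tx||a_k^Ty|,\qquad\sum_{j,k}\mathcal K_{ijk}\le1.\tag{12}$$
Let $a_i$ be a longest row and $\alpha=\|a_i\|$. Let $B_{a_i}$ have eigenvalues $\mu_l$ and orthonormal eigenvectors $q_l$. By (11), (12) and the Cauchy–Schwarz inequality,
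$$\frac{n\alpha}{6400}\le\frac{\|B_{a_i}\|_F^2}{\|B_{a_i}\|}\le\sum_l|\mu_l|\le\sum_{j,k}\mathcal K_{ijk}\sum_l|a_j^Tq_l||a_k^Tq_l|\le\alpha^2.$$
Since $\rho\le1/\alpha$, this proves (ii).

For a regular matrix $Z$ with columns $z_j$, let $a_i^T$ be the rows of $A=Z^{-1}$, and define
$$L_ZT:=\bigl(T(a_i,z_j,z_k)\bigr)_{i,j,k}\in\mathbb R^{n^3}.$$
If the box $K=Z[-1,1]^n$ is certified, inserting $x=z_j$ and $y=z_k$ in (12) gives
$$\sum_{j,k}|T(a_i,z_j,z_k)|\le1\quad\text{for all }i,\qquad\text{hence}\qquad\|L_ZT\|_1\le n.\tag{13}$$
Suppose that such a box has $s(Z)>7000n^{-3/2}$. We show in three steps that the probability of this event tends to 0.

*Step 1: the entries of $A$ are polynomially bounded.* For $u\in K$, the linear map $B(u,\cdot)$ preserves $K$, so its spectral radius is at most 1. By the full symmetry of $T$, its matrix is $B_u$. Thus (11) gives $1\ge\|B_u\|\ge\|u\|/80$. Consequently $\|Z\|\le80$.

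Let $d=\lfloor n/25600\rfloor$, and let $\tau$ be the $(d+1)$st smallest singular value of $Z$. Then $(s(Z)/80)^n\le(\tau/80)^{d+1}$, so
$$\tau\ge(s(Z)/80)^{25600}\ge n^{-38400}.$$
Write $B_{a_i}$ in a basis of left singular vectors of $Z$. Deleting the $d$ rows and $d$ columns belonging to the smallest singular values reduces its squared Frobenius norm by at most $2d\|B_{a_i}\|^2$. For $n\ge12800$, (11) and (13) therefore give
$$1\ge\|Z^TB_{a_i}Z\|_F^2\ge\tau^4\Bigl(\frac n{6400}-2d\Bigr)\|a_i\|^2\ge\tau^4\|a_i\|^2.$$
Hence $\|a_i\|\le n^D$ with the absolute constant $D=76800$.

*Step 2: reduction to finitely many matrices.* Round the entries of $A$ to multiples of $n^{-3}$, obtaining $A'=(I+Y)A$ with $Y=(A'-A)Z$. The entries of $Y$ have modulus at most $80n^{-5/2}$, so its absolute row and column sums are at most $\eta=80n^{-3/2}$.

For large $n$, the matrix $Z'=A'^{-1}=Z(I+Y)^{-1}$ exists. The array $L_{Z'}T$ arises from $L_ZT$ by applying $I+Y$ to the first index and $(I+Y)^{-T}$ to the other two. Thus, for large $n$,
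$$\|L_{Z'}T\|_1\le\frac{1+\eta}{(1-\eta)^2}\,n\le2n,\qquad s(Z')\ge\frac{s(Z)}{1+\eta}\ge3500\,n^{-3/2}.\tag{14}$$
By Step 1, $Z'$ belongs to a set of $\exp(O(n^2\log n))$ matrices that does not depend on $T$.

*Step 3: a fixed matrix is unlikely to satisfy (14).* Fix any regular $Z$, and let $F$ be the $n^3\times N$ matrix of $L_Z$ in an orthonormal basis of $\mathcal S$. Then $F^TF$ is the compression to $\mathcal S$ of $W^{-1}\otimes W\otimes W$, where $W=ZZ^T$.

Let $g_1,\dots,g_n$ be the eigenvalues of $W$. The normalized symmetrized products of its orthonormal eigenvectors form an orthonormal basis of $\mathcal S$, indexed by $i\le j\le k$. In this basis $F^TF$ is diagonal, with entries
$$\frac13\Bigl(\frac{g_jg_k}{g_i}+\frac{g_ig_k}{g_j}+\frac{g_ig_j}{g_k}\Bigr)\ge(g_ig_jg_k)^{1/3}.$$
By symmetry, each $g_i$ has exponent $N/n$ in the product of the right hand sides. Hence $\det F^TF\ge s(Z)^{2N}$.

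Since $\binom{n^3}N\le(6e)^N$, the Cauchy–Binet formula provides an $N\times N$ submatrix $F_0$ of $F$ with
$$|\det F_0|\ge s(Z)^N(6e)^{-N/2}.$$
The density of $F_0\Gamma$ is at most $(2\pi)^{-N/2}/|\det F_0|$. The inequality $\|L_ZT\|_1\le2n$ puts $F_0\Gamma$ into the $\ell_1$ ball of radius $32n^{3/2}$ in $\mathbb R^N$. This ball has volume
$$\frac{(64n^{3/2})^N}{N!}\le(384e\,n^{-3/2})^N.$$
As $384e\sqrt{3e/\pi}<1750$, we obtain
$$\Pr\bigl(\|L_ZT\|_1\le2n\bigr)\le\Bigl(\frac{1750\,n^{-3/2}}{s(Z)}\Bigr)^N.$$

So the probability that some matrix from Step 2 satisfies (14) is at most $2^{-N}\exp(O(n^2\log n))\to0$. This proves the bound on $s(Z)$. Finally, $\rho U\subseteq K$ means $\|a_i\|\le1/\rho$ for all $i$, and Hadamard's inequality gives $\rho\le s(Z)$. □

Theorem 4 gives the remaining lower bounds of Theorem 1 for large $n$. For every $n$, example (7) has loss at least 1 in each family, since $e_1$ lies in the certified cube but in the interior of no certified region. Decreasing $c$ if necessary completes the proof of Theorem 1.

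For a covering method, the volume removed is also of interest.

**Corollary 1** *For every certified region $K$ there is a certified box of volume at least $(5n)^{-n}\operatorname{vol}K$. For all large $n$ there are a cubic objective and a certified ball $K$ such that every certified box has volume at most $(7000/n)^n\operatorname{vol}K$.*

*Proof* Apply Proposition 2 with $X=K$ and $\sigma=1$. In the coordinates of (9), the bound $(\operatorname{vol}U)^{1/n}\le\sqrt{2\pi e/n}$ gives $(\operatorname{vol}K)^{1/n}\le2\sqrt{2\pi e}<10$, while the box has side length $2/n$. The second assertion follows from Theorem 4, since $U$ contains a cube of side length $2/\sqrt n$. □

This inscribed cube is itself a valid exclusion box for (10). So a factor of order $n$ in the side length is lost through the componentwise estimates alone.

## 7 Exclusion regions with variable slopes

Now let $G$ be any smooth map with a regular zero at 0, and write $G(x)=G'(0)x+S_x(x,x)$ with bilinear maps $S_x$ depending on $x$. We call $K$ certified if (2) and (3) hold for all $S_x$, $x\in K$, with the same $C$, $H_0$ and $\mathcal H$.

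Let $B^x$ be the symmetric part of $-G'(0)^{-1}S_x$. The proof of Proposition 1 applies to each $B^x$, with a common $\mathcal K$. So the condition on $K$ becomes $B^x(K,K)\subseteq K$ for all $x\in K$.

**Theorem 5** *For smooth systems and variable slopes, the loss of the family of ellipsoids is exactly $n$. The same holds for gradients of smooth functions with $\nabla^2f(0)=I$.*

*Proof* Let $K$ be certified. In coordinates with $P_K=I$ we have $K\subseteq\sqrt n\,U$. Also $U\subseteq K$, because $\|a\|^2=\mathbb E(a^T\xi)^2\le\max_{x\in K}(a^Tx)^2$ for all $a$. For $E=U/\sqrt n$ and $x\in E$ we get $B^x(E,E)\subseteq K/n\subseteq E$. Thus $E$ is certified and $K\subseteq nE$.

For the lower bound fix $0<\varepsilon<1$. For the pairs $l=(i,\omega)$ with $1\le i\le n$ and $\omega\in\{\pm1\}^n$, choose distinct $t_l\in(0,1/n)$ and put $p_l=t_le_i$. Choose smooth functions $0\le\psi_l\le1$ with $\psi_l(p_l)=1$ and disjoint compact supports, such that $x_i^2\ge(1-\varepsilon/2)t_l^2$ on the support of $\psi_l$. Let
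$$g(x)=(1-\varepsilon)\sum_{l=(i,\omega)}t_l^2\,\delta\sin\bigl(\omega^T(x-p_l)/\delta\bigr)\psi_l(x),\qquad f(x)=\tfrac12\|x\|^2-g(x).$$
Then $g$ vanishes near 0, and $\nabla g(p_l)=(1-\varepsilon)t_l^2\omega$.

For small $\delta>0$ we have $\|\nabla g(x)\|_\infty\le x_i^2$ on the support of $\psi_l$. Put $S_x(u,y)=-u_iy_i\nabla g(x)/x_i^2$ there, and $S_x=0$ off the supports. This is a smooth slope of $\nabla f$, and it certifies $K=[-1,1]^n$.

Suppose that an ellipsoid $E$ is certified with any slope, and that $K\subseteq tE$ with $t\le n$. Then $p_l\in E$, so $\|\nabla g(p_l)\|_E\le\|p_l\|_E^2$. This says
$$(1-\varepsilon)\|\omega\|_E\le\|e_i\|_E^2\qquad\text{for all }i,\omega.$$
Let $m=\max_\omega\|\omega\|_E\le t$. Averaging $\|\omega\|_E^2$ over $\omega$ gives $\sum_i\|e_i\|_E^2\le m^2$. Hence $(1-\varepsilon)m\le m^2/n$, and $t\ge(1-\varepsilon)n$. □

*Remark 1* Suppose that variable slopes are admitted for a quadratic $G$. A certified $K$ still satisfies $B(x,x)\in K$ for $x\in K$, so by polarization $K/2$ is invariant. Thus the upper bounds of Theorem 1 at most double. The lower bound $\sqrt n$ persists. So does the lower bound $cn$, whose proof uses (12) only for $x=y$. The lower bound of order $n^{3/2}$ is proved for constant slopes only.

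## 8 Examples

*Example 1* Schichl et al (2014, Example 1) consider
$$f(x)=\tfrac13x_1^3+x_1x_2^2-25x_1-24x_2$$
at the minimizer $(4,3)$. They obtain the box $[3,5]\times[2,4]$, of area 4, with another critical point at a vertex.

We ignore the inactive bounds and substitute $x_1+x_2=7-14y_1$ and $x_1-x_2=1-2y_2$. Then
$$\nabla_yf=\bigl(1372(y_1-y_1^2),\ 4(y_2-y_2^2)\bigr)^T,$$
so $B$ is the same as for (7). The square $|y|\le\mathbf 1$ is certified. It contains every certified region, since repeated squaring of a point outside it is unbounded. In the original variables this largest region is
$$|x_1+x_2-7|\le14,\qquad|x_1-x_2-1|\le2,$$
and it has area 56.

*Example 2* Without a change of coordinates, the loss for boxes is unbounded already for $n=2$. Let $M\ge1$, $\varphi(x)=x_1-x_2$, and
$$f=\tfrac12\varphi^2+\tfrac12(x_2-M\varphi)^2-\tfrac13\varphi^3.$$
Then $B(x,y)=\varphi(x)\varphi(y)(M+1,M)^T$. The region $|\varphi(x)|\le1$, $|x_2|\le M$ is invariant and contains $[-\frac12,\frac12]^2$. For $\nu(x)=|x|$, however, (4) requires
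$$(M+1)(v_1+v_2)^2\le v_1,\qquad M(v_1+v_2)^2\le v_2,$$
and therefore $v_1+v_2\le1/(2M+1)$.
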